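# The Value of the Oracle: Minimax Rates for Fine-Tuning under a Forgetting Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

The InfoSFT rule for supervised fine-tuning (SFT) approximates an oracle that knows the expert's probability of each demonstrated token. We determine how much this knowledge is worth to a model that must generalize to new prompts under a KL budget. For every bounded, convex, symmetric class of logit updates, we characterize the minimax excess population KL up to logarithmic factors. We do so for demonstrations alone, for the oracle, and for the expert's full distribution. The expert need not be reachable within the budget.

Let $\delta$ be the population KL of the best model within the budget. For a linear head of bounded norm trained on $n$ examples, the oracle rate is $n^{-1}+\min\{\delta^{2/3}n^{-1/3},n^{-1/2}\}$. The oracle is therefore as good as full distillation when $\delta\lesssim 1/n$, and no better than plain SFT when $\delta\gtrsim n^{-1/4}$. Fitting the demonstrated probabilities can forfeit the whole gain. We recover the optimal dependence on $n$ and $\delta$ in polynomial time by adding one linear term to the SFT loss.

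## 1 Introduction

Supervised fine-tuning should bring a language model close to an expert while keeping it near the base model, since KL drift is associated with forgetting (Shenfeld et al., 2025). Sabbaghi et al. (2026) ask which update learns the most under such a budget. They measure learning by the population KL to the expert and derive an *oracle rule*, which needs the expert's probability of the demonstrated token. Their method, InfoSFT, replaces this probability by its average $\bar p$.

Their analysis treats one proximal update at a time, separately at each prompt. Two features of fine-tuning lie outside it: **(i)** parameters are shared and the model is tested on new prompts, and **(ii)** the best update need not be a token weighting. This leaves open a basic question:

> *How much can any method learn from $n$ demonstrations under a forgetting budget, and how much of that depends on the oracle?*

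We answer this question for general model classes. The table shows the answer for a high-dimensional linear head of norm at most $B$. Here $\varepsilon_n=B^2/n$, and the best model within the budget has population KL at most $\delta$.

| Feedback per example | Minimax excess KL, up to logarithms |
|---|---|
| Demonstration, with or without $\bar p$ | $\sqrt{\varepsilon_n}$ |
| Demonstration and its expert probability | $\varepsilon_n+\min\{\delta^{2/3}\varepsilon_n^{1/3},\sqrt{\varepsilon_n}\}$ |
| Full expert distribution | $\varepsilon_n+\sqrt{\delta\varepsilon_n}$ |

When the budget reaches the expert, the oracle squares the error. When $\delta\ge\varepsilon_n^{1/4}$, no use of the oracle improves on the rate of uniform weighting.

**Our contributions** are the following.

- **The value of the oracle for general classes.** Theorem 3.1 expresses all three rates through the fat-shattering dimension. The upper bounds hold for every bounded class and every budget, and the output obeys the budget exactly. Given unlabeled prompts, the lower bounds match for every convex symmetric class.
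- **Denoised SFT.** For linear heads, a polynomial-time method attains the cube-root term, with $B^4/n$ in place of the additive $B^2/n$ (Theorem 3.3). Ridge-regularized fitting with the oracle rule can remain at $n^{-1/2}$ even when $\delta=0$ (Proposition 3.4).
- **The price of offline data.** For linear heads, one extra probability per example, queried at the student's own sample, gives the full-distribution rate (Proposition 3.5).

### 1.1 Related Work

**Token weighting.** DFT (Wu et al., 2025), InfoSFT and TailSFT (Malladi et al., 2026) weight or filter demonstrations by model likelihood. Our lower bounds cover all learners, including these.

**Learning from teacher probabilities.** The closest work is Zhao and Zhu (2023), who introduced the same three levels of feedback. They treat an unrestricted table with $S$ inputs and $A$ labels, and obtain total-variation rates $\sqrt{SA/n}$, $SA/n$ and $S/n$. There the expert is always representable, and matching the demonstrated probabilities is optimal. Their extra factor $A$ arises from fixing the table, whereas we take the worst case over contexts. Other work explains soft labels through variance reduction (Menon et al., 2021) or subsamples the teacher's distribution (Anshumann et al., 2025). To our knowledge, the oracle rate was not known for general classes or for misspecified students.

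**Rates under misspecification.** The upper bounds in the first and last rows of the table follow from standard analyses of stochastic gradient descent, the last through smoothness (Srebro et al., 2010). Our general learner builds on the aggregation of leaders of Rakhlin et al. (2017), who also study rates as a function of approximation error, for square loss. The new ingredients are a control of the error that the oracle cannot see, a construction showing that this error is unavoidable, and an efficient estimator for it.

## 2 Method

**Setup.** A context $x$ is a list of at most $V$ candidates $y$. Each has a base probability $\pi_0(y|x)>0$ and a representation $\phi(x,y)\in\mathcal Z$. A class $\mathcal F$ of functions $\mathcal Z\to[-B,B]$, with $B\ge1$ and $0\in\mathcal F$, defines the policies

$$\pi_f(y|x)\propto\pi_0(y|x)\,e^{f(\phi(x,y))}.$$

A *linear head* has $f(\phi)=\langle\theta,\phi\rangle$ with $\|\phi\|\le1$ and $\|\theta\|\le B$.

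An example consists of a context and an expert distribution $(x,p)\sim\mathcal D$, together with a demonstration $y\sim p$. We allow $p$ to be random given $x$, since the expert may respond to parts of the prompt that the student ignores. The population KL is

$$L(\pi)=\mathbb E\,\mathrm{KL}\big(p\,\|\,\pi(\cdot|x)\big).$$

The learner sees $(x,y)$ under **demo** feedback, $(x,y,p(y))$ under **oracle** feedback, and $(x,y,p)$ under **full** feedback.

**What the oracle cannot see.** Let $\psi(t)=t-1-\log t$ for $t\le2$, and $\psi(t)=1+\log(t/4)$ for $t>2$. This is the KL estimator of Schulman (2020) with its slope capped. Writing $q=\pi(y|x)$, the loss $\psi(q/p(y))$ gives the demonstration the token weight $1-\min\{q/p(y),2\}$. It satisfies

$$\mathrm{KL}(p\|\pi)=\mathbb E_{y\sim p}\,\psi\Big(\frac{\pi(y)}{p(y)}\Big)+\underbrace{\sum_y\int_0^{\pi(y)}\Big[1-\frac{2p(y)}t\Big]_+dt}_{\mathrm{Leak}(p,\pi)}.\tag{2.1}$$

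The first term can be estimated with little noise near a good model. The leak comes from tokens that the model produces and the expert avoids. Plain SFT accounts for both terms, but its noise does not vanish. Our general learner therefore uses likelihood to compare distant models and $\psi$ to compare nearby ones.

**Denoised SFT.** For a linear head, the two signals can be combined efficiently. Let $\Theta\ni0$ be a closed convex subset of the ball of radius $B$. Start at $\theta=0$ and run $T=\lceil4\log n\rceil$ rounds, each on $m=\lfloor n/T\rfloor$ fresh examples. At the current $\theta$, put

$$q_{iy}=\pi_\theta(y|x_i),\qquad \varphi_{iy}=\nabla_\theta\log\pi_\theta(y|x_i),\qquad c_i=\min\{q_{iy_i}/p_i(y_i),2\},$$

$$A=\lambda I+\frac1m\sum_{i,y}q_{iy}\varphi_{iy}\varphi_{iy}^\top,\qquad b=\frac1m\sum_ic_i\varphi_{iy_i}.$$

First find the part of $b$ that a uniformly small change of logits can explain:

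$$\hat v=\arg\max_v\Big\{\langle b,v\rangle-\tfrac12v^\top Av\ :\ |\langle v,\varphi_{iy}\rangle|\le\tau\text{ for all }i,y\Big\}.\tag{2.2}$$

This program has the form of the dual of the Lasso (Osborne et al., 2000). We treat its solution as sampling noise and cancel it:

$$\boxed{\ \theta^+\in\arg\min_{\theta'\in\Theta}\ \underbrace{-\frac1m\sum_i\log\pi_{\theta'}(y_i|x_i)}_{\text{SFT loss}}+\underbrace{\langle A\hat v,\theta'\rangle}_{\text{oracle correction}}\ }\tag{2.3}$$

**Remark 2.1.** A candidate may be a whole response or one token. For responses of length $H$, a uniformly random position gives one example, and $L$ becomes the response-level KL divided by $H$. We do not claim that this is the best use of all $H$ positions.

## 3 Theory: The Value of the Oracle

**Warmup.** Consider three tokens of roughly equal probability. On a fraction $\mu$ of prompts, the expert removes one of the first two and gives its mass to the third. The removed token is never demonstrated on those prompts, so the oracle values do not say which one it was. Only the token frequencies do. This hides a logit shift of order $\mu$ at a KL cost of order $\mu$. Theorem 3.1 shows that this accounts for the entire gap between oracle and full feedback.

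### 3.1 Problem Formulation

Fix a known distribution $\nu$ of contexts, from old or new tasks, and a budget $K\in[0,\infty]$. The learner may output any policy satisfying

$$\mathbb E_{x\sim\nu}\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi_0(\cdot|x)\big)\le K.\tag{3.1}$$

Let $\mathcal F_K$ contain the $f\in\mathcal F$ for which $\pi_f$ satisfies (3.1), and let $L_K^*=\inf_{f\in\mathcal F_K}L(\pi_f)$. The learner receives $n$ independent examples and $N-n\ge0$ further unlabeled contexts. For each feedback type $\bullet$, define

$$\mathcal E_\bullet=\sup_{\nu,K}\ \inf_{\text{learners}}\ \sup_{\mathcal D:\,L_K^*\le\delta}\ \big(\mathbb E\,L(\hat\pi)-L_K^*\big).$$

Let $d(s)$ be the fat-shattering dimension of $\mathcal F$. This is the largest number of points $z_i$, with levels $h_i$, such that every sign pattern $\sigma$ has an $f\in\mathcal F$ with $\sigma_i(f(z_i)-h_i)\ge s$ for all $i$. Write $\wedge$ and $\vee$ for minimum and maximum. With $\rho=\rho(s)=1\wedge(d(s)/n)$, set

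$$\begin{aligned}
\Gamma_{\rm demo}(s)&=s^2+s(\sqrt\rho\wedge\sqrt\delta),\\
\Gamma_{\rm oracle}(s)&=s^2\rho+s\sqrt{\delta\rho}+s(\sqrt\rho\wedge\delta),\\
\Gamma_{\rm full}(s)&=s^2\rho+s\sqrt{\delta\rho}.
\end{aligned}$$

Finally, let $s_0=2^{-9}$, $\Lambda=\log(2NVB)$, and

$$r_\bullet=\sup_{0<s\le s_0}\ \rho(s)\wedge\Gamma_\bullet(s).$$

Throughout, $c$ and $C$ denote positive universal constants.

### 3.2 Minimax Rates for the Population KL

**Theorem 3.1 (Value of the oracle).** *Let $n\ge4$, $3\le d(s_0)\le n$ and $0\le\delta\le1/2$. For each of the three feedback types:*

*(a) $\mathcal E_\bullet\le C\Lambda^4\big(r_\bullet+B\,d(s_0)/N\big)$.*

*(b) If $\mathcal F$ is convex, $\mathcal F=-\mathcal F$ and $V\ge3$, then $\mathcal E_\bullet\ge c\,r_\bullet$. This holds even if the learner knows the distribution of contexts and $\bar p=\mathbb E\,p(y)$.*

Since $r_\bullet\ge s_0^2\,d(s_0)/n$, the bounds match up to logarithms when $N\ge Bn$. With no unlabeled contexts they match up to a further factor $B$. When $\delta=0$, we have $r_{\rm oracle}=r_{\rm full}$ for every class.

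**Corollary 3.2 (Linear heads).** *For a linear head of dimension at least $n\ge2^{18}B^2$, with $V\ge3$, $N\ge Bn$ and $\delta\le1/2$, the three minimax risks are those in the table, up to a factor $C\Lambda^4$. The lower bounds also hold for $K=\infty$.*

### 3.3 Attaining the Rates Efficiently

In this subsection the model is a linear head, $N=n$, and $L^*=\min_{\theta\in\Theta}L(\pi_\theta)\le\delta$.

**Theorem 3.3 (Denoised SFT).** *Let $n\ge10$, and set*

$$\tau=\frac1{224B}\wedge\Big(\frac{B^2}{m\delta}\Big)^{1/3},\qquad\lambda=\frac{17\log(2m^2V)}{m\tau^2}.$$

*In every dimension, the last iterate $\hat\theta$ of (2.3) satisfies*

$$\mathbb E\,L(\pi_{\hat\theta})-L^*\le C\Lambda^5\Big[\frac{B^4}n+\delta^{2/3}\Big(\frac{B^2}n\Big)^{1/3}\Big].$$

The method solves $O(\log n)$ convex programs of polynomial size. The set $\Theta$ may encode a norm budget or a budget on $\mathrm{KL}(\pi_0\|\pi_\theta)$. The budget (3.1) need not be convex in $\theta$, and for it we have only Theorem 3.1.

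The oracle weight of Sabbaghi et al. is $q(\operatorname{logit}p-\operatorname{logit}q)$. It performs gradient descent on the binary divergence $\mathrm{kl}(q\|p)$, which is minimized at $q=p$. So are its clipped version, the loss $\psi$, and the squared log loss of Zhao and Zhu (2023).

**Proposition 3.4 (Matching the oracle is not enough).** *For all large $n$ there is an instance with $V=3$, $B=3\log n$ and $\delta=0$ on which the following holds with probability at least $1-2/n$. For every loss $\ell(q,p)$ minimized at $q=p$ and every $\lambda>0$, each minimizer of*

$$\sum_i\ell\big(\pi_\theta(y_i|x_i),p_i(y_i)\big)+\lambda\|\theta\|^2$$

*has $L(\pi_\theta)\ge c/\sqrt n$. So does the minimum-norm exact fit.*

On the same instance, Denoised SFT has expected error $\mathrm{polylog}(n)/n$.

**Proposition 3.5 (One on-policy query).** *Suppose that on each example the learner may also draw $y'$ from its current policy and observe $p(y')$. Then one pass of projected stochastic gradient descent has expected excess KL at most $C(\varepsilon_n+\sqrt{\delta\varepsilon_n})$.*

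## 4 Conclusion

The value of the oracle depends on how close the budget lets the model come to the expert. Near the expert, one probability per example is worth the whole distribution in the minimax sense. Farther away, the tokens that the expert avoids dominate the error. For linear heads this erases the oracle's advantage, and one on-policy query restores it. It remains open to reduce $B^4$ to $B^2$ in Theorem 3.3, and to find the optimal dependence on response length.

## Appendix A: Proofs

We make the usual measurability assumptions. Write $L(f)=L(\pi_f)$ and $\|f\|_x=\max_y|f(\phi(x,y))|$. We often use

$$|\log\pi_f(y|x)-\log\pi_g(y|x)|\le2\|f-g\|_x,\qquad \mathsf h^2(p,q):=\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2\le\mathrm{KL}(p\|q).$$

We also use two published results.

**(F1)** (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8.) For any $M$ points and $0<s\le B$, the class $\mathcal F$ can be partitioned into at most $\exp(Cd(s)\log^2(2MB/s))$ cells. Two functions in one cell differ by at most $8s$ at each of the points.

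**(F2)** (Yang, 2000.) Given $M$ fixed policies and $m$ examples, start from the uniform prior and average the $m+1$ successive Bayes mixtures. The result has expected population KL at most that of the best policy plus $\log M/(m+1)$.

### A.1 Three lemmas

Let $J=\lceil\log_2n\rceil$, $s_k=s_02^{-k}$ and $\rho_k=\rho(s_k)$ for $0\le k\le J$. Reserve $N'$ contexts, where $N/4\le N'\le N$. Call $f,g$ *$k$-close* if $\|f-g\|_x\le8s_k$ on all reserved contexts.

**Lemma A.1.** *With probability at least $1-1/N$, for every $k\le J$ and every $k$-close pair,*

$$\mathbb E_x\big[\|f-g\|_x-40s_k\big]_+\le\eta_k:=C\Lambda^2\Big(\frac{B\,d(s_0)}N+\sum_{j\le k}s_j\rho_j\Big).$$

*Proof.* Fix $k$ and $\zeta\ge8/N'$. Suppose some $k$-close pair has $\Pr_x(\|f-g\|_x>40s_k)>\zeta$. With probability at least $1/2$, an independent sample of size $N'$ contains at least $\zeta N'/2$ such contexts.

Apply (F1) at scale $s_k$ to the union of both samples, and replace $f,g$ by representatives of their cells. The representatives differ by at most $24s_k$ throughout the first sample, and by more than $24s_k$ on at least $\zeta N'/2$ contexts of the second. Under random swaps between the samples, each pair of representatives does this with probability at most $2^{-\zeta N'/2}$.

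Take a union bound over pairs and scales. With the stated probability, all $k$-close pairs satisfy

$$\Pr_x(\|f-g\|_x>40s_k)\le1\wedge\big(C\Lambda^2d(s_k)/N\big).$$

A $k$-close pair is also $j$-close for $j\le k$. Integrating these tail bounds up to $2B$ proves the lemma. ∎

The next lemma is a form of the optimistic bound of Srebro et al. (2010), proved with the offset symmetrization of Liang et al. (2015). Let $P$ and $P_m$ denote population and sample averages.

**Lemma A.2.** *Let $\ell_f\ge0$, $f\in\mathcal G$, be integrable losses with $|\sqrt{\ell_f}-\sqrt{\ell_g}|\le2\|f-g\|_x$. Suppose $\mathcal G$ has diameter at most $t_0$ at every context. Suppose that on any $m$ contexts it splits into at most $e^{H_j}$ cells of diameter at most $t_j=t_02^{-j}$, where $H_1\le\dots\le H_I$. Then every data-dependent $\hat f\in\mathcal G$ satisfies*

$$\sqrt{\mathbb E\,P\ell_{\hat f}}\le\sqrt{\mathbb E\,P_m\ell_{\hat f}}+CR,\qquad R=t_I+\sum_{j=1}^It_j\Big(1\wedge\sqrt{(1+H_j)/m}\Big).$$

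*Proof.* For $\kappa>0$ and independent random signs $\xi_i$, symmetrization gives

$$\mathbb E\sup_f\big[(P-P_m)\ell_f-\kappa(P+P_m)\ell_f\big]\le2\,\mathbb E\sup_f\Big[\frac1m\sum_i\xi_i\ell_f(i)-\kappa P_m\ell_f\Big].$$

Fix the sample. In the closure of each cell's set of loss vectors, choose one with the smallest average. Let $\ell_f^j$ be the vector chosen for the cell of $f$ at level $j$, with a single cell at level $0$. Then $P_m\ell_f^j\le P_m\ell_f$. Factoring differences of squares gives, in the empirical $L_2$ norm,

$$\|\ell_f^j-\ell_f^{j-1}\|\le12t_j\sqrt{P_m\ell_f},\qquad\|\ell_f-\ell_f^I\|\le4t_I\sqrt{P_m\ell_f}.$$

Level $j$ has at most $e^{2H_j}$ increments. Normalize the nonzero ones, and let $W_j$ be their largest absolute empirical inner product with $\xi$. Cauchy–Schwarz gives $W_j\le1$, and Hoeffding's inequality gives $\mathbb EW_j^2\le C(1+H_j)/m$. Hence $W=4t_I+12\sum_jt_jW_j$ has $\mathbb EW^2\le CR^2$.

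The level-$0$ term does not depend on $f$ and has mean zero. The remainder is at most $W\sqrt{P_m\ell_f}-\kappa P_m\ell_f\le W^2/(4\kappa)$. Thus $X=\mathbb EP\ell_{\hat f}$ and $Y=\mathbb EP_m\ell_{\hat f}$ satisfy $X-Y\le\kappa(X+Y)+CR^2/\kappa$. Optimize $\kappa$ and divide by $\sqrt X+\sqrt Y$. ∎

**Lemma A.3.** *Identity (2.1) holds. If $|\log\pi-\log\pi'|\le t\le5/16$ on all candidates, then*

$$\mathrm{Leak}(p,\pi)\le\mathrm{Leak}(p,\pi')+Ct\,\mathrm{KL}(p\|\pi').$$

*Proof.* Write $\mathrm{KL}(p\|\pi)=\sum_y[p\log(p/\pi)+\pi-p]$. A summand equals $p\,\psi(\pi/p)$ when $\pi\le2p$. Beyond that point, their derivatives in $\pi$ differ by $1-2p/\pi$. If $p=0$, the summand is $\pi$. This proves (2.1).

A term of the leak increases from $\pi'$ to $\pi$ only if $\pi(y)>2p(y)$, which forces $p(y)\le0.7\,\pi'(y)$. The increase is then at most $(e^t-1)\pi'(y)\le Ct\big(\sqrt{\pi'(y)}-\sqrt{p(y)}\big)^2$. Sum over $y$. ∎

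### A.2 Proof of Theorem 3.1(a)

**Choice of scales.** Put $\epsilon=s_0^{-2}r_\bullet$, so that $\epsilon\ge\rho_0\ge3/n$. First assume $\epsilon<1$. Let $\gamma$ equal $\sqrt\delta$, $\delta$ or $0$ for demo, oracle or full feedback, respectively. Define

$$k_1=\max\{k\le J:\rho_k\le\epsilon\},\qquad k_2=\max\{k\le J:\rho_k\le\epsilon\vee\gamma^2\}.$$

For $k>k_1$ we have $\rho_k>r_\bullet$, and hence $\Gamma_\bullet(s_k)\le\epsilon$. It follows that

$$s_k\sqrt{\rho_k}\le\epsilon\quad(k_1<k\le k_2),\qquad s_{k_2}\gamma\le2\epsilon,\tag{A.1}$$

and that $s_{k_2}^2\le4\epsilon$ under demo feedback. For the last two bounds, use $k=k_2+1$ if $k_2<J$, and $s_J\le1/n$ otherwise. Consequently,

$$\eta_{k_1}\le\eta_{k_2}\le C\Lambda^3\big(\epsilon+Bd(s_0)/N\big).\tag{A.2}$$

**Cells and leaders.** Take three blocks of $m=\lfloor n/4\rfloor$ examples and reserve all other contexts. On the reserved contexts, partition $\mathcal F_K$ by (F1) at scale $s_{k_1}$ into *coarse cells*. Intersect these with the partition at scale $s_{k_2}$ to obtain *fine cells*. The logarithms of the two cell counts are at most $C\Lambda^2n\rho_{k_1}$ and $C\Lambda^2n\rho_{k_2}$.

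Condition on the event of Lemma A.1. Its failure costs at most $4B/N$, because the output will be a mixture of policies $\pi_f$.

Given a set of pairwise $k$-close functions, fix a member $g$. Let $[f]$ be $f$ clipped pointwise to $[g-40s_k,g+40s_k]$. Clipping does not increase distances, and

$$|L([f])-L(f)|\le2\eta_k,\qquad|\log\pi_{[f]}-\log\pi_{[f']}|\le160s_k\le5/16.\tag{A.3}$$

A *leader* of the set for a loss $\ell$ is a member $f$ that minimizes $P_m\ell_{[f]}$ to within $1/n$. We use three losses, each satisfying the Lipschitz condition of Lemma A.2.

- $\mathrm{KL}(p\|\pi_f)$. Its gradient in the logits has $\ell_1$ norm $\|p-\pi_f\|_1\le\sqrt{2\,\mathrm{KL}(p\|\pi_f)}$.
- $\psi(\pi_f(y|x)/p(y))$. The map $t\mapsto\psi(e^t)$ is nonnegative with a $2$-Lipschitz derivative, so its square root is $1$-Lipschitz.
- The shifted SFT loss $1+\log(\pi_g(y|x)/\pi_f(y|x))$. It lies in $[11/16,21/16]$ for clipped functions.

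**Step 1: fine cells.** On the first block, choose a leader of each fine cell. Use the first loss under full feedback and the second under oracle feedback. Under demo feedback, take $g$.

Consider the cell of some $f^*$ with $L(f^*)\le L_K^*+1/n$. By (A.3), $L([f^*])\le\delta+1/n+2\eta_{k_2}$. Lemma A.2 applies to the clipped cell with

$$R\le C\Lambda\Big(\frac1n+\sum_{k_2<k\le J}s_k\sqrt{\rho_k}\Big).$$

Up to an additive $C(\eta_{k_2}+1/n)$, the expected excess KL of this cell's leader is at most:

- $C(R\sqrt\delta+R^2)$ under full feedback, by Lemma A.2;
- $C(R\sqrt\delta+R^2+s_{k_2}\delta)$ under oracle feedback, by Lemma A.2 for the first term of (2.1) and Lemma A.3 with $\pi'=\pi_{[f^*]}$ for the second;
- $C(s_{k_2}\sqrt\delta+s_{k_2}^2)$ under demo feedback, because $\sqrt{L(g)}\le\sqrt{L([f^*])}+Cs_{k_2}$.

In the first two cases, $s_k^2\rho_k+s_k\sqrt{\delta\rho_k}\le\epsilon$ for all $k>k_2$. Together with the bounds on $s_{k_2}$, this shows that each expression is at most $C\Lambda^4\epsilon$.

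**Step 2: coarse cells.** In each coarse cell, use the second block and the SFT loss to choose a leader among the fine leaders. If $k_1=k_2$, there is only one candidate. Otherwise apply Lemma A.2, bounding the number of cells at scales beyond $k_2$ by the number of fine leaders. By (A.1),

$$R\le C\Lambda\Big(\frac1n+\sum_{k_1<k\le J}s_k\sqrt{\rho_{k\wedge k_2}}\Big)\le C\Lambda^2\epsilon.$$

The population loss is $1+L([f])-L(g)\le2$. This step therefore adds at most $C(R+R^2+\eta_{k_1}+1/n)$.

**Step 3: mixing.** Apply (F2) to the coarse leaders on the third block. This adds at most $C\Lambda^2\epsilon$. The mixture weights do not depend on the context, and every leader lies in $\mathcal F_K$. Convexity of KL gives (3.1).

Summing the three steps and using (A.2) proves the bound. If $\epsilon\ge1$, take $k_1=k_2=0$. The same steps then cost at most $C(\Lambda^2+\eta_0)$. ∎

### A.3 Proof of Theorem 3.1(b)

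Fix $s\le s_0$ and $\rho=\rho(s)$. Let $f_\sigma$ witness the shattering of a set of points $z_i$. The functions $(f_\sigma-f_{-\sigma})/2$ lie in $\mathcal F$ and satisfy $\sigma_if(z_i)\ge s$. On these points, their convex hull has support function at least $s\|\cdot\|_1$. Hence $\mathcal F$ realizes every vector of values in $[-s,s]$.

Use disjoint triples of these points to build $M=\lfloor(d(s)\wedge n)/3\rfloor\ge n\rho/6$ contexts. Each has three candidates, a uniform base policy, and probability $\alpha/M$. Put the remaining mass on a context with one candidate, and let $\nu$ be this distribution. Write

$$Q_v=\tfrac13(1+v,\,1-v,\,1).$$

Draw independent uniform signs $\sigma_1,\dots,\sigma_M$. At context $j$, the expert will have mean $Q_{\sigma_j\mu}$ and a law determined by $\sigma_j$. Let $h^2$ be the squared Hellinger distance between the feedback laws at that context under the two signs. We use a version of Assouad's argument that accounts for the budget.

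**Lemma A.4.** *Let $0<\mu\le1/4$, $u=\mu\wedge(s/2)$ and $K=\frac23\alpha u^2$. If $\alpha h^2\le\rho/200$, every learner has average excess KL at least $\alpha\mu u/10$. If $u=\mu$, this also holds for $K=\infty$.*

*Proof.* The policy equal to $Q_{\sigma_ju}$ at context $j$ comes from $\mathcal F_K$, since $|\log(1\pm u)|\le s$ and $\mathrm{KL}(Q_u\|Q_0)\le\frac23u^2$. It improves on $L(\pi_0)$ by

$$\frac\alpha3\Big[\log(1-u^2)+\mu\log\frac{1+u}{1-u}\Big]\ge0.3\,\alpha\mu u.$$

Let $\bar\sigma_j$ be the posterior mean of $\sigma_j$ given the data and the other signs. If $P_\pm$ are the two corresponding laws of the data, then

$$\mathbb E\bar\sigma_j^2=\frac12\,\mathbb E\int\frac{(P_+-P_-)^2}{P_++P_-}\le\mathbb E\,\mathsf h^2(P_+,P_-)\le\frac{n\alpha h^2}M\le0.03.$$

The learner's average improvement is

$$\frac\alpha M\sum_j\mathbb E\sum_yQ_{\bar\sigma_j\mu}(y)\log\big(3\hat\pi(y|j)\big).$$

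By $\log t\le t-1$, the inner sum is at most $\bar\sigma_j\mu(\hat\pi(1|j)-\hat\pi(2|j))$. Pinsker's inequality, Cauchy–Schwarz and (3.1) bound the improvement by $\mu\sqrt{0.03\,\alpha}\sqrt{2K}=0.2\,\alpha\mu u$.

Without a budget, the inner sum is at most $\mathrm{KL}(Q_{\bar\sigma_j\mu}\|Q_0)$. The improvement is then at most $0.02\,\alpha\mu^2$. ∎

We apply the lemma to three experts, using $L_K^*\le L(\pi_0)$.

**I. Fixed expert.** Let $p=Q_{\sigma\mu}$. Always $h^2\le2$, and $h^2\le2\mu^2$ under demo feedback. Also $L_K^*\le\alpha\mu^2$, and $L_K^*=0$ if $u=\mu$.

**II. Fluctuating expert.** Let $p=Q_{\xi\omega}$, where $\mu\le\omega\le1/4$ and $\xi$ is a sign with mean $\sigma\mu/\omega$. Even under full feedback, $h^2\le2(\mu/\omega)^2$. Also $L_K^*\le\alpha\omega^2$.

**III. Deleting expert.** Start from $\frac13(1+\mu,1+\mu,1-2\mu)$. With probability $2\mu/(1+\mu)$, move onto candidate 3 all the mass of candidate 2 if $\sigma=1$, or of candidate 1 if $\sigma=-1$. The mean is $Q_{\sigma\mu}$.

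Whenever candidate 1 or 2 is demonstrated, the oracle reports $(1+\mu)/3$. When candidate 3 is demonstrated, the law of the report does not depend on $\sigma$. Thus $h^2\le2\mu^2$ under oracle feedback. Moreover, $L_K^*\le\alpha(2\mu^2+2\mu\log3)\le3\alpha\mu$.

Let $g=\sqrt\rho\wedge\delta$ and $\omega=\frac14\sqrt{\delta/(\rho\vee\delta)}$. For small enough $c$, each row below satisfies $\alpha\le1$, $\alpha h^2\le\rho/200$ and $L_K^*\le\delta$. The last three rows are needed only when $\delta>0$.

| Feedback | Expert | $\alpha$ | $\mu$ | Order of $\alpha\mu u$ |
|---|---|---|---|---|
| any | I | $c\rho$ | $s/2$ | $s^2\rho$ |
| demo | I | $c(1\wedge\rho/s^2)$ | $s/2$ | $\rho\wedge s^2$ |
| demo | I | $c$ | $\frac14\sqrt{\rho\wedge\delta}$ | $\rho\wedge\delta\wedge s\sqrt{\rho\wedge\delta}$ |
| any | II | $c(\rho\vee\delta)$ | $\omega\sqrt{\rho/(\rho\vee\delta)}$ | $\rho\wedge\delta\wedge s\sqrt{\delta\rho}$ |
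| oracle | III | $cg/\mu$ | $\frac14(1\wedge\rho/g)$ | $\rho\wedge sg$ |

The separate $\delta$ in rows three and four can be dropped. If $\delta<s\sqrt{\rho\wedge\delta}$, then $s\sqrt{\rho\wedge\delta}\le s^2$ and row two applies. If $\delta<s\sqrt{\delta\rho}$, then $s\sqrt{\delta\rho}\le s^2\rho$ and row one applies.

Hence $\mathcal E_\bullet\ge c(\rho\wedge\Gamma_\bullet(s))$, and we take the supremum over $s$. In each construction, the context distribution and $\bar p$ are the same for all sign patterns. ∎

### A.4 Proof of Corollary 3.2

Averaging the shattering inequalities over signs gives $s\,d(s)\le B\sqrt{d(s)}$. Orthonormal points give $d(s)\ge n\wedge\lfloor B^2/s^2\rfloor$. Thus $\rho\asymp1\wedge(\varepsilon_n/s^2)$. The upper bounds follow from Theorem 3.1(a) and

$$s^2\rho\le\varepsilon_n,\qquad\rho\wedge s^2\le\sqrt{\varepsilon_n},\qquad\rho\wedge s\delta\le\rho^{1/3}(s\delta)^{2/3}\le\delta^{2/3}\varepsilon_n^{1/3},$$

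together with $\sqrt{\delta\varepsilon_n}\le\varepsilon_n+\delta^{2/3}\varepsilon_n^{1/3}$.

For the lower bounds take $u=\mu=s/2$, so that Lemma A.4 allows $K=\infty$. Row one at $s=s_0$ gives order $\varepsilon_n$. Row two at $s=s_0\varepsilon_n^{1/4}$ gives order $\sqrt{\varepsilon_n}$. The remaining terms matter only when $\delta\ge\varepsilon_n$.

- Expert II with $\omega=1/4$ and $\alpha=c(\delta\wedge\rho/s^2)$ gives $\rho\wedge\delta s^2$. Take $s=s_0(\varepsilon_n/\delta)^{1/4}$.
- Expert III with $\alpha=c(1\wedge\delta/s\wedge\rho/s^2)$ gives $\rho\wedge s^2\wedge\delta s$. Take $s=s_0\max\{\varepsilon_n^{1/4},(\varepsilon_n/\delta)^{1/3}\}$. ∎

### A.5 Proof of Theorem 3.3

Fix one round and condition on the current $\theta$. Let $\theta^*$ minimize $L$ on $\Theta$. Write $\pi,\pi^+,\pi^*$ for the policies at $\theta,\theta^+,\theta^*$, and put $\Delta=L(\pi)-L^*$. Define the batch averages

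$$\hat L(\theta')=P_m\mathrm{KL}(p\|\pi_{\theta'}),\qquad D_1=P_m\mathrm{KL}(\pi^*\|\pi),\qquad D_2=P_m\mathrm{KL}(\pi^+\|\pi^*).$$

The Bregman divergence of the log-partition function is a KL divergence, so optimality of $\theta^*$ gives $\mathbb ED_1\le\Delta$. Note also that $\|\varphi_{iy}\|\le2$ and $\sum_yq_{iy}\varphi_{iy}=0$.

**Step 1: the noise is feasible in (2.2).** Given all $(x_i,p_i)$, the mean of $b$ is

$$\bar b=-\frac1m\sum_{i,y}[q_{iy}-2p_i(y)]_+\,\varphi_{iy}.$$

Let $U=\frac1m\sum_{i,y}[q_{iy}-2p_i(y)]_+$. Since $q-2p\le2(\sqrt q-\sqrt p)^2$, we have $\mathbb EU\le2L(\pi)$.

Set $v_0=A^{-1}(b-\bar b)$. For fixed $(j,y)$, the quantity $\langle v_0,\varphi_{jy}\rangle$ is the centered average of the conditionally independent variables $X_i=c_i\varphi_{jy}^\top A^{-1}\varphi_{iy_i}$. These satisfy $|X_i|\le8/\lambda$. Since $p\min\{q/p,2\}^2\le2q$,

$$\frac1m\sum_i\mathbb EX_i^2\le2\varphi_{jy}^\top A^{-1}\varphi_{jy}\le8/\lambda.$$

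By Bernstein's inequality and a union bound, $v_0$ is feasible except with probability $2mVe^{-m\lambda\tau^2/17}=1/m$.

**Step 2: the correction cancels the noise.** Suppose $v_0$ is feasible, and put $z=v_0-\hat v$. Then $z_{iy}:=\langle z,\varphi_{iy}\rangle$ satisfies $|z_{iy}|\le2\tau$. Optimality in (2.2) gives $\langle b-A\hat v,z\rangle\le0$. As $b-A\hat v=\bar b+Az$,

$$z^\top Az\le-\langle\bar b,z\rangle\le2\tau U.\tag{A.4}$$

Let $e$ be $\frac1m\sum_i(1-c_i)\varphi_{iy_i}$ minus its conditional mean. The inequality $p(1-\min\{q/p,2\})^2\le6(\sqrt p-\sqrt q)^2$ gives $\mathbb E\|e\|^2\le24L(\pi)/m$.

Up to a constant, the objective in (2.3) equals $\hat L(\theta')-\langle Az+e,\theta'\rangle$. Its first-order optimality condition yields

$$\hat L(\theta^+)+D_2\le\hat L(\theta^*)+\langle Az+e,\theta^+-\theta^*\rangle.\tag{A.5}$$

**Step 3: bounding the residual.** Let $t_{iy}=\log(\pi^+(y|x_i)/\pi^*(y|x_i))$, so $|t_{iy}|\le4B$. Because $\sum_yq_{iy}z_{iy}=0$,

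$$\langle Az,\theta^+-\theta^*\rangle=\frac1m\sum_{i,y}q_{iy}z_{iy}t_{iy}+\lambda\langle z,\theta^+-\theta^*\rangle.$$

We have $|z_{iy}t_{iy}|\le7z_{iy}^2+(t_{iy}^2\wedge1)/28$. This is Young's inequality when $|t_{iy}|\le1$, and it follows from $8\tau B\le1/28$ otherwise.

Next, $t^2\wedge1\le7(e^{t/2}-1)^2$ for all $t$, and $\pi\le12(\sqrt\pi-\sqrt{\pi^*})^2$ wherever $\pi>2\pi^*$. Splitting the candidates according to whether $\pi\le2\pi^*$ gives

$$\frac1m\sum_{i,y}q_{iy}(t_{iy}^2\wedge1)\le14D_2+12D_1.$$

Finally, $\langle z,\theta^+-\theta^*\rangle\le7\|z\|^2+B^2$. With (A.4), these bounds give

$$\langle Az,\theta^+-\theta^*\rangle\le14\tau U+\tfrac12(D_1+D_2)+\lambda B^2.$$

**Step 4: contraction.** Insert this into (A.5). If $v_0$ is infeasible, use $\hat L(\theta^+)\le\hat L(\theta^*)+4B$ instead. Taking expectations,

$$\mathbb E\hat L(\theta^+)\le L^*+\frac\Delta2+28\tau(\delta+\Delta)+\lambda B^2+10B\sqrt{\frac{\delta+\Delta}m}+\frac{4B}m.$$

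Apply Lemma A.2 to the KL loss with $t_0=2B$ and $I=\lceil\log_2m\rceil$. By (F1) and $d(s)\le B^2/s^2$, we may take $R=C\Lambda^2B/\sqrt m$. Since $28\tau\le1/8$, Young's inequality gives

$$\mathbb EL(\pi^+)-L^*\le\tfrac34\Delta+C\big(\tau\delta+\lambda B^2+R\sqrt\delta+R^2\big).$$

The initial excess is at most $2B$, and $(3/4)^T\le1/n$. Iterating and substituting $\tau$, $\lambda$ and $m\ge cn/\Lambda$ proves the theorem. ∎

### A.6 Proof of Proposition 3.4

Let $x$ be uniform on $\{1,\dots,n^3\}$ and $\eta=1/(4\sqrt n)$. Give the three candidates base probabilities $(\frac{1-\eta}2,\frac{1-\eta}2,\eta)$ and features $e_x,-e_x,e_0$, where the $e_j$ are orthonormal. The expert has parameter $-Be_0$, so $p(3)\le n^{-3}$. With probability at least $1-2/n$, the sampled contexts are distinct and candidate 3 is never demonstrated.

On this event, set each coordinate $\theta_{x_i}$ to $\pm u$, with the sign favoring $y_i$, and set all other coordinates to zero. Every demonstration then has model probability

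$$\frac{(1-\eta)e^u/2}{(1-\eta)\cosh u+\eta}.$$

This equals $(1-\eta)/2$ at $u=0$ and is at least $1/2$ at $u=2\eta$. Some intermediate $u$ therefore matches all oracle values exactly, with $\|\theta\|\le1/2$.

Every minimizer in the statement thus has norm at most $1/2$. It gives candidate 3 probability at least $\eta/3$ at every context. Hence $L\ge(\sqrt{\eta/3}-n^{-3/2})^2\ge c/\sqrt n$. ∎

### A.7 Proof of Proposition 3.5

Let $q=\pi_\theta(\cdot|x)$ and $\varphi_y=\nabla_\theta\log q(y)$. Combine the two samples by the maximum heuristic of Veach and Guibas (1995):

$$G=\Big[1-\frac{p(y')}{q(y')}\Big]_+\varphi_{y'}-\Big[1-\frac{q(y)}{p(y)}\Big]_+\varphi_y.$$

Given $(x,p)$, its mean is $\sum_y(q(y)-p(y))\varphi_y=\nabla_\theta\mathrm{KL}(p\|q)$, and

$$\mathbb E\|G\|^2\le8\sum_y\frac{(p(y)-q(y))^2}{p(y)\vee q(y)}\le32\,\mathrm{KL}(p\|q).$$

Run projected descent from $0$ with step size $\eta$, and let $\bar L$ be the expected average population KL of the iterates. Telescoping $\|\theta_t-\theta^*\|^2$ gives

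$$\bar L-L^*\le\frac{B^2}{2\eta n}+16\eta\bar L.$$

Take $\eta=\frac1{32}\wedge\frac B{\sqrt{n\delta}}$. By convexity, the average iterate has expected population KL at most $\bar L$. ∎
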